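\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Bin}{\operatorname{Bin}}

\begin{document}

\begin{frontmatter}

\title{Maximum R\'enyi Entropy of Independent Sums: All Alphabets at Order Two, and the Ternary Alphabet at Orders up to Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let \(S_n\) be a sum of \(n\) independent random variables with values in
\(\{0,\ldots,r\}\), let \(H_\alpha\) be the R\'enyi entropy of order
\(0<\alpha\leqslant2\), and let \(B_m\sim\Bin(m,1/2)\).
We prove the sharp inequality
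\[
2^{H_\alpha(S_n)}\leqslant 2^{H_\alpha(B_n)}+(r-1)\,2^{H_\alpha(B_{n-1})}
\]
for every \(n\) in three cases: when \(\alpha=2\) and \(r\) is arbitrary; when
\(r=2\); and when \(r\) is arbitrary and all summands but one are symmetric about \(r/2\).
In each case the maximizer is unique up to the order of the summands.
The second case contains Kova\v cevi\'c's ternary theorem for Shannon entropy, which
we also extend to sums with a prescribed mean.
The first determines, for any number of dice with a common number of faces, the loading
whose sum is closest to uniform in Euclidean distance, as conjectured by Asgarli,
Hartglass, Ostrov and Walden.
The proofs use an orthogonal symmetrization of the summands, a tail bound for
Rademacher sums, and the Hermite--Biehler theorem.
\end{abstract}

\begin{keyword}
Maximum entropy \sep R\'enyi entropy \sep sums of random variables \sep
Shepp--Olkin theorem \sep loaded dice
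\MSC[2020] 94A17 \sep 60E15 \sep 60G50
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Independence limits how evenly a sum of bounded random variables can be spread over its
range, and entropy is a natural way to measure this limit.
Throughout, \(X_1,\ldots,X_n\) are independent with values in \(\{0,1,\ldots,r\}\),
where \(n,r\geqslant1\). We write
\begin{equation}
S_n=X_1+\cdots+X_n ,
\end{equation}
and \(B_m\) denotes a \(\Bin(m,1/2)\) variable.
For \(r=1\), \citet{shepp+olkin} and \citet{mateev} showed that the largest Shannon
entropy of \(S_n\) is \(H(B_n)\).
For versions with a prescribed mean see \citep{harremoes,yu,daly}.
R\'enyi analogues of the Shepp--Olkin problems are discussed in
\citep{hillion+johnson2,hillion+johnson3}.

For general \(r\), \citet{kovacevic} conjectured a formula for the maximum.
It is the case \(\alpha=1\) of
\begin{equation}
\label{eq:goal}
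2^{H_\alpha(S_n)}\leqslant 2^{H_\alpha(B_n)}+(r-1)\,2^{H_\alpha(B_{n-1})},
\end{equation}
where \(H_\alpha\) is the R\'enyi entropy of order \(\alpha\).
He proved it for \(n=2\) in that paper, and for \(r=2\) and all \(n\) in
\citep{kovacevic2}, which is our starting point.
The analogous problem for variables on an interval was solved for symmetric summands
by \citet{ordentlich}, and a shorter proof was given by \citet{yu2}.

The case \(\alpha=2\) has a separate history.
Maximizing \(H_2(S_n)\) is the same as minimizing the Euclidean distance from the law
of \(S_n\) to the uniform law on \(\{0,\ldots,nr\}\), a question about loaded dice that
goes back to \citet{gasarch+kruskal}.
\citet{asgarli} answered it for two dice and conjectured the optimal loading for more
than two. To our knowledge their conjecture has remained open.
See \citep{metya+mukherjee} for related recent work.

We prove \eqref{eq:goal} at \(\alpha=2\) for all \(n\) and \(r\), with no further
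assumption on the summands, and so settle the conjecture on dice.
We also extend the ternary theorem of \citep{kovacevic2} from \(\alpha=1\) to all
\(0<\alpha\leqslant2\).
For the same orders we obtain \eqref{eq:goal} on every alphabet when all summands but
one are symmetric.
All maximizers are identified in each case.
The Shannon conjecture for arbitrary \(r\) and arbitrary summands is not proved here,
but we show that the conjectured optimizer is always a strict local maximizer.

The argument at order two is short.
Averaging the law of one summand with its mirror image changes the law of the sum by a
vector orthogonal to the new law.
The summands can therefore be symmetrized one at a time, and the method of Ordentlich
and Yu can then be adapted to the lattice.

Section~\ref{sec:prelim} fixes notation and states the results that we quote.
Section~\ref{sec:residue} treats the laws within the residue classes modulo \(r\), and
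Section~\ref{sec:sym} treats symmetrization.
The main theorem is stated and proved in Section~\ref{sec:main}.
Section~\ref{sec:ext} covers prescribed means and variables on an interval, and shows by
example that \eqref{eq:goal} can fail at large orders.

\section{Preliminaries}
\label{sec:prelim}

For a random variable \(X\) with finitely supported mass function \(f\), and for
\(\alpha>0\), \(\alpha\neq1\), put
\begin{equation}
N_\alpha(X)=\Big(\sum_s f(s)^\alpha\Big)^{1/(1-\alpha)},
\qquad H_\alpha(X)=\log_2N_\alpha(X).
\end{equation}
At \(\alpha=1\) we take \(H_1=H\), the Shannon entropy in bits, and \(N_1=2^H\).
Except in Example~\ref{ex:large}, we assume that \(0<\alpha\leqslant2\).

Define
\begin{equation}
L(x)=\frac{x^{\alpha-1}-1}{\alpha-1}\quad(\alpha\neq1),
\qquad L(x)=\ln x\quad(\alpha=1).
\end{equation}
This function is strictly increasing on \((0,\infty)\), and it is concave because
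\(\alpha\leqslant2\).
The function \(\psi(x)=-xL(x)\), with \(\psi(0)=0\), has derivative
\(-1-\alpha L(x)\), so it is strictly concave.
The Tsallis entropy
\begin{equation}
\label{eq:tsallis}
T(f)=\sum_s\psi(f(s))=-L\big(1/N_\alpha(X)\big)
\end{equation}
is thus strictly concave in \(f\), and it is a strictly increasing function of
\(N_\alpha(X)\).

Let \(b_m(k)=2^{-m}\binom mk\) and \(\nu_m=N_\alpha(B_m)\), and set
\begin{equation}
M=\nu_n+(r-1)\nu_{n-1},\qquad w_0=\frac{\nu_n}{M},\qquad w_1=\frac{\nu_{n-1}}{M}.
\end{equation}
Then \eqref{eq:goal} reads \(N_\alpha(S_n)\leqslant M\).
Since \(b_n\) is the average of two distinct translates of \(b_{n-1}\), strict
concavity of \(T\) gives \(w_0>w_1\).

A \emph{configuration} is a choice of laws for \(X_1,\ldots,X_n\).
In the \emph{standard configuration} of order \(\alpha\), the variables
\(X_1,\ldots,X_{n-1}\) are uniform on \(\{0,r\}\), and
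\begin{equation}
\Prob(X_n=0)=\Prob(X_n=r)=\frac{w_0}{2},\qquad \Prob(X_n=j)=w_1\quad(0<j<r).
\end{equation}
The sum then has the mass function
\begin{equation}
\label{eq:fstar}
f^*(kr)=w_0b_n(k),\qquad f^*(kr+j)=w_1b_{n-1}(k)\quad(0<j<r),
\end{equation}
which is positive on \(\{0,\ldots,nr\}\) and satisfies \(f^*(s)=f^*(nr-s)\).
The definitions of \(w_0\) and \(w_1\) give
\begin{equation}
\label{eq:balance}
\E L\big(w_0b_n(B_n)\big)=\E L\big(w_1b_{n-1}(B_{n-1})\big)=L(1/M).
\end{equation}
Hence \(T(f^*)=-L(1/M)\), that is, the standard configuration has \(N_\alpha(S_n)=M\).

A \emph{Bernoulli sum of length \(m\)} is a sum of \(m\) independent Bernoulli
variables with parameters \(p_1,\ldots,p_m\in[0,1]\).
We quote two results.
The first is \citep[Theorems 1 and 4]{shepp+olkin}.

\begin{theorem}[Shepp--Olkin]
\label{thm:SO}
The Shannon entropy of a Bernoulli sum is a Schur-concave function of
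\((p_1,\ldots,p_m)\).
The Shannon entropy of \(\Bin(m,p)\) is concave in \(p\).
\end{theorem}

The second can be found in \citep[Chapter XV]{gantmacher}.

\begin{theorem}[Hermite--Biehler]
\label{thm:HB}
Suppose that the real polynomial \(E(z^2)+zO(z^2)\) has degree \(2n\) and that all its
zeros have negative real part.
Then \(E\) has \(n\) simple negative zeros, \(O\) has \(n-1\) simple negative zeros,
and one zero of \(O\) lies between any two consecutive zeros of \(E\).
\end{theorem}

\section{Residue-conditioned laws}
\label{sec:residue}

Following \citep{kovacevic,kovacevic2}, write \(S_n=rK+J\) with \(0\leqslant J<r\).
In those papers the Shannon entropy of \(K\) given \(J\) is bounded by the theorem of
\citet{yu}.
For other orders we use the following substitute.
The first step of its proof is the pairwise variation of \citet{hoeffding}.

\begin{proposition}
\label{prop:bernoulli}
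Let \(0<\alpha\leqslant2\).
A Bernoulli sum of length \(m\) has \(N_\alpha\leqslant\nu_m\), with equality only if
all its parameters are \(1/2\).
\end{proposition}

\begin{proof}
We may assume \(m\geqslant1\).
Let \((p_1,\ldots,p_m)\) maximize \(T\) over \([0,1]^m\), and let \(g\) be the
corresponding mass function.
As a function of one \(p_i\), the quantity \(T\) is strictly concave and has equal
values at \(0\) and \(1\).
Hence \(0<p_i<1\) for all \(i\), and all partial derivatives vanish.
Also, \(g\) is positive on \(\{0,\ldots,m\}\), and it is strictly log-concave there by
Newton's inequalities.

\emph{Step 1: the parameters are equal.}
Suppose that \(p_1\neq p_2\).
Let \(R\) be the sum of the other \(m-2\) Bernoulli variables, and put
\(c_j=\E L(g(R+j))\) for \(j=0,1,2\).
Since the derivatives in \(p_2\) and \(p_1\) vanish,
\begin{equation}
(1-p_i)(c_1-c_0)+p_i(c_2-c_1)=0,\qquad i=1,2.
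\end{equation}
Therefore \(c_0=c_1=c_2\).

If \(\alpha\leqslant1\), then \(x\mapsto L(e^x)\) is concave and strictly increasing.
So \(L(g(k))\) is a strictly concave sequence and \(2c_1>c_0+c_2\), a contradiction.

If \(\alpha>1\), the sequence \(u=g^{\alpha-1}\) is positive and strictly log-concave.
For \(0<p<1\), the sequence \((1-p)u(k)+pu(k+1)\), which has one term fewer, has the
same properties.
Indeed, each ratio of its consecutive terms lies strictly between two consecutive such
ratios of \(u\).
Applying this \(m-2\) times shows that the three numbers \(\E u(R+j)\) form a strictly
log-concave sequence.
They cannot all be equal, which is again a contradiction.

\emph{Step 2: the common parameter \(p\) is \(1/2\).}
For \(\alpha=1\), the entropy of \(\Bin(m,p)\) is concave by Theorem~\ref{thm:SO}.
It is also symmetric about \(1/2\), and analytic and nonconstant on \((0,1)\), so
\(1/2\) is its only maximizer.

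Let \(\alpha\neq1\). By symmetry it suffices to exclude \(p<1/2\).
Let \(Q\) have mass function proportional to \(g^\alpha\).
Differentiating \(\sum_kg(k)^\alpha\) in \(p\) gives \(\E Q=mp\).
Raising the identity \((1-p)(k+1)g(k+1)=p(m-k)g(k)\) to the power \(\alpha\) and
summing over \(k\) gives
\begin{equation}
\label{eq:escort}
(1-p)^\alpha\,\E Q^\alpha=p^\alpha\,\E(m-Q)^\alpha .
\end{equation}
Put \(Y=1-2Q/m\) and \(\delta=\E Y=1-2p>0\).
By \eqref{eq:escort}, there is a single number \(\lambda\) such that
\(\E(1\pm Y)^\alpha=\lambda(1\pm\delta)^\alpha\) for both signs.
With
\begin{equation}
C(y)=(1+y)^\alpha+(1-y)^\alpha,\qquad A(y)=(1+y)^\alpha-(1-y)^\alpha,
\end{equation}
we get \(\E C(Y)=\lambda C(\delta)\) and \(\E A(Y)=\lambda A(\delta)\).

Let \(\theta=\E[\operatorname{sgn}Y\mid |Y|]\).
Since \(g(k)\geqslant g(m-k)\) for \(k\leqslant m/2\), we have
\(0\leqslant\theta\leqslant1\). Moreover \(\E[\theta|Y|]=\delta\).
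If \(1<\alpha\leqslant2\), then \(C\) is strictly convex, so Jensen's inequality gives
\(\lambda>1\).
On the other hand, \(A\) is odd and is concave on \([0,1]\), so
\begin{equation}
\label{eq:odd}
\E A(Y)=\E[\theta A(|Y|)]\leqslant\E A(\theta|Y|)\leqslant A(\delta),
\end{equation}
and \(\lambda\leqslant1\).
If \(\alpha<1\), then \(C\) is strictly concave, so \(\lambda<1\).
But now \(A\) is convex on \([0,1]\), which reverses \eqref{eq:odd} and gives
\(\lambda\geqslant1\).
Both cases are contradictory.
\end{proof}

\begin{corollary}
\label{cor:residue}
Suppose that, for every \(j\) with \(\Prob(J=j)>0\), the law of \(K\) given \(J=j\) is
that of a Bernoulli sum, of length \(n\) if \(j=0\) and of length \(n-1\) otherwise.
Then \(N_\alpha(S_n)\leqslant M\), with equality only if \(S_n\) has mass function \(f^*\).
\end{corollary}

\begin{proof}
Let \(\pi_j=\Prob(J=j)\).
When \(\pi_j>0\), let \(N^{(j)}\) be the value of \(N_\alpha\) for the conditional law.
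Then \(N_\alpha(S_n)\) is the power mean of order \(1-\alpha\) of the numbers
\(N^{(j)}/\pi_j\), with weights \(\pi_j\).
Since \(1-\alpha<1\), it is at most their weighted arithmetic mean \(\sum_jN^{(j)}\),
which is at most \(M\) by Proposition~\ref{prop:bernoulli}.
Equality requires that all \(r\) classes occur, that the conditional laws be \(b_n\)
and \(b_{n-1}\), and that \(\pi_j\) be proportional to \(N^{(j)}\).
This is \eqref{eq:fstar}.
\end{proof}

For ternary summands the hypothesis of the corollary always holds.
This is the key observation of \citep{kovacevic2}.
We repeat the argument and record the interlacing as well, for use in
Section~\ref{sec:ext}.

\begin{proposition}
\label{prop:ternary}
If \(r=2\), there exist \(w\in[0,1]\) and
\begin{equation}
\label{eq:interlace}
1\geqslant p_1\geqslant q_1\geqslant p_2\geqslant\cdots\geqslant q_{n-1}\geqslant p_n\geqslant0
\end{equation}
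such that
\begin{equation}
\label{eq:ternary}
\E z^{S_n}=w\prod_{i=1}^n(1-p_i+p_iz^2)+(1-w)\,z\prod_{i=1}^{n-1}(1-q_i+q_iz^2).
\end{equation}
\end{proposition}

\begin{proof}
The zeros of a quadratic with positive coefficients have negative real part.
So if every \(X_i\) has full support, Theorem~\ref{thm:HB} applies to
\(\E z^{S_n}=\prod_i\E z^{X_i}\).
Assigning the parameter \(1/(1+x)\) to each zero \(-x\) of \(E\) or \(O\) gives
\eqref{eq:interlace} and \eqref{eq:ternary}.
The polynomials of this form make up a compact set, so the general case follows by
taking limits.
\end{proof}

\section{Symmetrization}
\label{sec:sym}

Call \(X_i\) \emph{symmetric} if it has the same law as \(r-X_i\).
To \emph{symmetrize} \(X_i\) is to replace its law by the average of the laws of
\(X_i\) and \(r-X_i\), keeping the summands independent.

Let \(\varepsilon_1,\varepsilon_2,\ldots\) be independent uniform signs, and put
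\(W_m=\varepsilon_1+\cdots+\varepsilon_m\).
The first inequality below, and its proof by rescaling, are known; see
\citep{dzindzalieta}, and \citep{ordentlich,yu2} for such comparisons in the entropy
problem.
The second inequality accounts for the atoms that occur on a lattice.

\begin{lemma}
\label{lem:tail}
Let \(V=\sum_{i=1}^nt_i\varepsilon_i\) with all \(|t_i|\leqslant1\), and let
\(k\geqslant0\) be an integer with \(k\equiv n\pmod2\).
Then
\begin{equation}
\label{eq:tail}
\Prob(V>k)\leqslant\Prob(W_{n-1}>k).
\end{equation}
If \(|t_i|<1\) for some \(i\), then
\begin{equation}
\label{eq:tail-ties}
\Prob(V>k)+\tfrac12\Prob(V=k)\leqslant\Prob(W_{n-1}>k).
\end{equation}
\end{lemma}

\begin{proof}
We prove \eqref{eq:tail} by induction on \(n\).
Its left side is zero if \(n=1\) or if all \(t_i\) vanish.
If \(k=0\), the right side is \(1/2\), and the claim follows from the symmetry of \(V\).
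In the remaining cases, dividing \(V\) by \(\max_i|t_i|\) cannot decrease the left
side, so we may assume \(t_n=1\).
Conditioning on \(\varepsilon_n\) and using the induction hypothesis at \(k-1\) and
\(k+1\), we obtain
\begin{equation}
\Prob(V>k)\leqslant\tfrac12\Prob(W_{n-2}>k-1)+\tfrac12\Prob(W_{n-2}>k+1)=\Prob(W_{n-1}>k).
\end{equation}

If \(|t_i|<1\), apply \eqref{eq:tail} to \(V+\eta\varepsilon_i\) and to
\(V-\eta\varepsilon_i\), with \(\eta>0\) small.
On the event \(V=k\), exactly one of these two variables exceeds \(k\).
Averaging the two inequalities gives \eqref{eq:tail-ties}.
\end{proof}

\begin{proposition}
\label{prop:symmetric}
If \(X_1,\ldots,X_n\) are symmetric, then
\begin{equation}
\label{eq:linear}
\E L\big(f^*(S_n)\big)\geqslant L(1/M).
\end{equation}
The inequality is strict if, with positive probability, \(r\) divides \(S_n\) while
some \(X_i\) lies outside \(\{0,r\}\).
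\end{proposition}

\begin{proof}
Condition on the numbers \(t_i=|2X_i/r-1|\).
Then \(V=2S_n/r-n\) is distributed as in Lemma~\ref{lem:tail}.
If all \(t_i=1\), then \(S_n\) has the law of \(rB_n\), and \eqref{eq:linear} holds
with equality by \eqref{eq:balance}.

Suppose that some \(t_i<1\), so that \(0<S_n<nr\).
Define \(K'\in\{0,\ldots,n-1\}\) as follows.
If \(J\neq0\), let \(K'=K\).
If \(J=0\), let an independent fair coin choose between \(K-1\) and \(K\).
Then \(V'=2K'-(n-1)\) is the integer of the parity of \(n-1\) nearest to \(V\), with
ties broken at random.
It is symmetric about zero, and for \(k\) as in Lemma~\ref{lem:tail} the probability
\(\Prob(V'>k)\) is the left side of \eqref{eq:tail-ties}.
Hence \(|V'|\) is stochastically dominated by \(|W_{n-1}|\).
As \(b_{n-1}(k)\) decreases with \(|2k-(n-1)|\), it follows that
\begin{equation}
\label{eq:rounded}
\E L\big(w_1b_{n-1}(K')\big)\geqslant\E L\big(w_1b_{n-1}(B_{n-1})\big)=L(1/M).
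\end{equation}

If \(J\neq0\), then \(f^*(S_n)=w_1b_{n-1}(K')\).
If \(S_n=kr\), then \(0<k<n\).
In this case \(w_0>w_1\), Pascal's rule and the concavity of \(L\) give
\begin{equation}
L\big(f^*(kr)\big)>L\big(w_1b_n(k)\big)\geqslant
\tfrac12L\big(w_1b_{n-1}(k-1)\big)+\tfrac12L\big(w_1b_{n-1}(k)\big).
\end{equation}
So the conditional expectation of \(L(f^*(S_n))\) is at least the left side of
\eqref{eq:rounded}, and strictly larger if \(J=0\) has positive conditional probability.
Averaging over \((t_1,\ldots,t_n)\) completes the proof.
\end{proof}

If all summands other than \(X_i\) are symmetric, then the symmetry of \(f^*\) gives
\begin{equation}
\label{eq:mirror}
\E L\big(f^*(S_n-X_i+x)\big)=\E L\big(f^*(S_n-X_i+r-x)\big),\qquad 0\leqslant x\leqslant r.
\end{equation}
Symmetrizing \(X_i\) therefore leaves the left side of \eqref{eq:linear} unchanged.
Thus \eqref{eq:linear} remains true when one summand is arbitrary.

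At order two, every summand can be symmetrized.
Write \(\langle\cdot,\cdot\rangle\) and \(\|\cdot\|\) for the inner product and norm
of \(\ell^2(\mathbb Z)\).

\begin{lemma}
\label{lem:orthogonal}
For arbitrary independent summands, let \(f\) and \(\tilde f\) be the mass functions
of \(S_n\) before and after one summand is symmetrized.
Then
\begin{equation}
\|f\|^2=\|\tilde f\|^2+\|f-\tilde f\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let the summand be \(X_j\).
Let \(\varphi\) and \(\chi\) be the characteristic functions of \(X_j-r/2\) and
\(S_n-X_j+r/2\).
The Fourier transforms of \(\tilde f\) and \(f-\tilde f\) are
\(\chi\operatorname{Re}\varphi\) and \(\mathrm i\,\chi\operatorname{Im}\varphi\).
By Parseval's identity,
\begin{equation}
\langle f-\tilde f,\tilde f\rangle=\frac{\mathrm i}{2\pi}\int_{-\pi}^{\pi}
|\chi(\xi)|^2\operatorname{Re}\varphi(\xi)\operatorname{Im}\varphi(\xi)\,d\xi .
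\end{equation}
The left side is real and the right side is purely imaginary, so both vanish.
\end{proof}

\section{The maximum entropy theorem}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Let \(X_1,\ldots,X_n\) be independent with values in \(\{0,\ldots,r\}\), and let
\(0<\alpha\leqslant2\).
Assume at least one of the following:
\begin{enumerate}[label=\textup{(\alph*)}]
\item \(\alpha=2\);
\item \(r\leqslant2\);
\item at least \(n-1\) of the summands are symmetric.
\end{enumerate}
Then
\begin{equation}
\label{eq:main}
2^{H_\alpha(S_n)}\leqslant 2^{H_\alpha(B_n)}+(r-1)\,2^{H_\alpha(B_{n-1})}.
\end{equation}
Equality holds if and only if the summands, in some order, form the standard
configuration of order \(\alpha\).
\end{theorem}

\begin{proof}
Let \(f\) be the mass function of \(S_n\).
We saw in Section~\ref{sec:prelim} that the standard configuration gives equality.
We first prove \eqref{eq:main} in each case and show that equality forces \(f=f^*\).

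\emph{Case (a).}
Let \(f_i\) be the mass function of the sum after \(X_1,\ldots,X_i\) have been
symmetrized, so that \(f_0=f\).
Here \(L(x)=x-1\), and Proposition~\ref{prop:symmetric} says that
\(\langle f_n,f^*\rangle\geqslant1/M=\|f^*\|^2\).
Equivalently, \(\|f_n\|^2\geqslant1/M+\|f_n-f^*\|^2\).
Applying Lemma~\ref{lem:orthogonal} \(n\) times, and then the triangle and
Cauchy--Schwarz inequalities, we get
\begin{equation}
\label{eq:stability}
\|f\|^2\geqslant\frac1M+\|f_n-f^*\|^2+\sum_{i=1}^n\|f_{i-1}-f_i\|^2
\geqslant\frac1M+\frac{\|f-f^*\|^2}{n+1}.
\end{equation}
Since \(N_2(S_n)=\|f\|^{-2}\), this is the claim.

\emph{Case (b).}
Corollary~\ref{cor:residue} applies, directly if \(r=1\) and by
Proposition~\ref{prop:ternary} if \(r=2\).

\emph{Case (c).}
Bound \(\psi(f(s))\) by the tangent to \(\psi\) at \(f^*(s)\), and sum over \(s\).
By \eqref{eq:balance} this gives
\begin{equation}
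T(f)\leqslant T(f^*)-\alpha\Big(\E L\big(f^*(S_n)\big)-L(1/M)\Big),
\end{equation}
with equality only if \(f=f^*\).
The bracket is nonnegative by Proposition~\ref{prop:symmetric} and \eqref{eq:mirror}.

\emph{Uniqueness.}
It remains to show that \(f=f^*\) determines the summands up to order.
This is clear for \(n=1\), so let \(n\geqslant2\).
We say that \(X_i\) \emph{takes} a value if it does so with positive probability.
Put \(u_i=\Prob(X_i=0)\) and \(v_i=\Prob(X_i=r)\).
Then \(\prod_iu_i=\prod_iv_i=f^*(0)>0\), and the inequality of arithmetic and
geometric means gives
\begin{equation}
nf^*(0)=f^*(r)\geqslant f^*(0)\sum_{i=1}^n\frac{v_i}{u_i}\geqslant nf^*(0).
\end{equation}
Equality in the last step gives \(u_i=v_i\) for all \(i\), which settles \(r=1\).
Equality in the middle step shows that two different summands never take values
\(x\) and \(r-x\) with \(0<x<r\).

Let \(r\geqslant2\).
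Since \(f^*(1)\) and \(f^*(nr-1)\) are positive, some summand takes the value \(1\)
and some summand takes the value \(r-1\).
By the previous paragraph this is one and the same summand, say \(X_n\), and no other
summand takes either value.

Suppose that one of \(X_1,\ldots,X_{n-1}\) takes a value outside \(\{0,r\}\).
Let \(j\) be the least distance from any such value to \(\{0,r\}\), so that \(j\geqslant2\).
After relabelling, and reflecting all summands if necessary, we may assume that \(X_1\)
takes the value \(j\).
Since \(f^*(nr-j+1)>0\), the minimality of \(j\) forces \(X_n\) to take the value \(r-j+1\).
Now \(S_n=(n-1)r+1\) occurs in at least two ways.
One is that \(X_n=1\) and all other summands equal \(r\), which has probability
\(f(1)\) because \(u_i=v_i\).
Another is that \(X_1=j\), \(X_n=r-j+1\) and all other summands equal \(r\).
Hence \(f((n-1)r+1)>f(1)\), contrary to \eqref{eq:fstar}.

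So \(X_1,\ldots,X_{n-1}\) are uniform on \(\{0,r\}\).
Dividing the generating polynomial of \(f^*\) by theirs determines the law of \(X_n\).
\end{proof}

At order two the constants are explicit, since \(\nu_m=4^m/\binom{2m}{m}\) and
\(\nu_n/\nu_{n-1}=2n/(2n-1)\).
Also, the squared distance from \(f\) to the uniform law on \(\{0,\ldots,nr\}\) is
\(\|f\|^2-1/(nr+1)\).
Thus \eqref{eq:stability} gives the statement conjectured in \citep{asgarli}, together
with a stability term.

\begin{corollary}
\label{cor:dice}
For all \(n,r\geqslant1\), the mass function \(f\) of \(S_n\) satisfies
\begin{equation}
\|f\|^2\geqslant\frac{2n-1}{(2n-1)r+1}\cdot\frac1{4^{n-1}}\binom{2n-2}{n-1}
+\frac{\|f-f^*\|^2}{n+1},
\end{equation}
where \(f^*\) is given by \eqref{eq:fstar} with \(\alpha=2\).
The law of \(S_n\) is closest to uniform in Euclidean distance exactly when \(n-1\)
summands are uniform on \(\{0,r\}\) and the remaining one has mass function
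\begin{equation}
\frac{(n,\,2n-1,\,\ldots,\,2n-1,\,n)}{(2n-1)r+1}.
\end{equation}
\end{corollary}

The strict inequality in Proposition~\ref{prop:symmetric} has two more consequences,
neither of which needs symmetric summands.

\begin{corollary}
\label{cor:local}
Fix \(n\) and \(r\).
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every \(0<\alpha\leqslant2\), the standard configuration of order \(\alpha\)
is a strict local maximizer of \(H_\alpha(S_n)\).
\item There is \(\alpha_0=\alpha_0(n,r)<2\) such that the conclusion of
Theorem~\ref{thm:main} holds for all configurations when \(\alpha_0<\alpha\leqslant2\).
\end{enumerate}
\end{corollary}

\begin{proof}
Fix \(\alpha_1\in(0,2]\).
Let \(U_\eta\) be the set of configurations in which every summand is at total
variation distance less than \(\eta\) from its counterpart in the standard
configuration of order \(\alpha_1\).
For small \(\eta\), the mass function \(f\) of \(S_n\) is positive on
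\(\{0,\ldots,nr\}\) throughout \(U_\eta\).
For \(i<n\) and \(0<y<r\), moving mass of \(X_i\) from \(y\) to \(0\) changes \(T(f)\)
at the rate
\begin{equation}
\label{eq:rate}
\alpha\Big(\E L\big(f(S_n-X_i+y)\big)-\E L\big(f(S_n-X_i)\big)\Big).
\end{equation}

Evaluate this at \(\alpha=\alpha_1\) in the standard configuration.
By \eqref{eq:mirror}, the second expectation equals \(\E L(f^*(S_n))=L(1/M)\), and the
first equals the left side of \eqref{eq:linear} with \(X_i\) uniform on \(\{y,r-y\}\).
Since \(X_n\) takes the value \(r-y\), Proposition~\ref{prop:symmetric} shows that
\eqref{eq:rate} is positive.
By continuity, for small \(\eta\) it is positive on all of \(U_\eta\) whenever
\(|\alpha-\alpha_1|<\eta\).

Starting anywhere in \(U_\eta\), move to \(0\) all the mass that \(X_1,\ldots,X_{n-1}\)
place outside \(\{0,r\}\).
This stays in \(U_\eta\), and it strictly increases \(T\) if any mass is moved.
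The resulting configuration satisfies the hypothesis of Corollary~\ref{cor:residue}.
Hence \eqref{eq:main} holds on \(U_\eta\) for \(\alpha\leqslant2\) with
\(|\alpha-\alpha_1|<\eta\), and equality forces \(f=f^*\).
The uniqueness argument in the proof of Theorem~\ref{thm:main} used only \(f=f^*\), so
(i) follows.

For (ii), take \(\alpha_1=2\).
The configurations with no reordering in \(U_\eta\) form a compact set, on which
\eqref{eq:main} is strict at \(\alpha=2\).
By continuity it is strict there for all \(\alpha\) close to \(2\).
\end{proof}

This argument gives no explicit value for \(\alpha_0\).

\section{On extensions}
\label{sec:ext}

We first return to the Shannon entropy of ternary sums.
The interlacing in \eqref{eq:interlace} shows that the shape of the optimizer persists
when the mean is prescribed.

\begin{theorem}
\label{thm:mean}
Let \(r=2\), \(n\geqslant2\) and \(0\leqslant\mu\leqslant2n\).
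The maximum of \(H(S_n)\) subject to \(\E S_n=\mu\) is attained by a configuration in
which \(X_1,\ldots,X_{n-1}\) are identically distributed on \(\{0,2\}\).
\end{theorem}

\begin{proof}
A maximizer exists by compactness.
Take its parameters from Proposition~\ref{prop:ternary}, and put
\begin{equation}
q=\frac1{n-1}\sum_{i=1}^{n-1}q_i,\qquad s=\sum_{i=1}^np_i-\sum_{i=1}^{n-1}q_i .
\end{equation}
By \eqref{eq:interlace}, \(p_n\leqslant s\leqslant p_1\).
For \(1\leqslant k<n\), it also gives
\begin{equation}
\sum_{i\leqslant k}q_i\leqslant\sum_{i\leqslant k}p_i,\qquad
s+\sum_{i<k}q_i=\sum_{i=1}^np_i-\sum_{i=k}^{n-1}q_i\leqslant\sum_{i\leqslant k}p_i .
\end{equation}
Hence \((p_1,\ldots,p_n)\) majorizes \((q_1,\ldots,q_{n-1},s)\), and therefore
\((q,\ldots,q,s)\).
Likewise \((q_1,\ldots,q_{n-1})\) majorizes \((q,\ldots,q)\).

Now give each of \(X_1,\ldots,X_{n-1}\) the mass function \((1-q,0,q)\), and give
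\(X_n\) the mass function \((w(1-s),\,1-w,\,ws)\).
The law of \(J\) is unchanged.
Given \(J=0\), the new \(K\) is a Bernoulli sum with parameters \((q,\ldots,q,s)\), and
given \(J=1\) its parameters are \((q,\ldots,q)\).
Both conditional means are unchanged, so \(\E S_n\) is still \(\mu\).
By Theorem~\ref{thm:SO}, neither conditional entropy has decreased.
Since \(H(S_n)=H(J)+H(K\mid J)\), the new configuration is also a maximizer.
\end{proof}

Next, at order two the symmetry assumption of \citep{ordentlich,yu2} can be dropped in
the problem on an interval.

\begin{theorem}
\label{thm:interval}
If \(Y_1,\ldots,Y_n\) are independent with values in \([0,1]\) and their sum has a
density \(g\), then
\begin{equation}
\label{eq:interval}
\int g(x)^2\,dx\geqslant\frac1{4^{n-1}}\binom{2n-2}{n-1}.
\end{equation}
Equality holds if one summand is uniform on \([0,1]\) and the others are uniform on
\(\{0,1\}\).
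\end{theorem}

\begin{proof}
The stated configuration has density \(g^*(x)=b_{n-1}(\lfloor x\rfloor)\) on
\([0,n)\), which gives equality.
For the bound, we may assume \(g\in L^2\).
Symmetrize every \(Y_i\) about \(1/2\), and call the new sum \(\tilde S\).
This does not increase the modulus of any of the characteristic functions.
By Plancherel's theorem, \(\tilde S\) has a density \(\tilde g\) with
\(\int\tilde g^2\leqslant\int g^2\).

Condition on the numbers \(|2Y_i-1|\) and apply \eqref{eq:tail}.
Since \(\tilde S\) has no atoms, this shows that \(|2\lfloor\tilde S\rfloor-(n-1)|\) is
stochastically dominated by \(|W_{n-1}|\).
Hence \(\int\tilde g\,g^*\geqslant\int(g^*)^2\), and the Cauchy--Schwarz inequality
gives \(\int\tilde g^2\geqslant\int(g^*)^2\).
\end{proof}

Lemma~\ref{lem:orthogonal} is special to order two, which is why the argument does not
reach the Shannon conjecture for arbitrary summands.
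We do not claim that \(2\) is the largest order for which \eqref{eq:goal} holds.
Some upper restriction on the order is needed, however.

\begin{example}
\label{ex:large}
Let \(n=3\) and \(r\geqslant3\).
Let \(X_1\) and \(X_2\) equal \(0\) with probability \(2/3\) and \(r\) with probability
\(1/3\), and let \(X_3\) be uniform on \(\{0,\ldots,r-1\}\).
The largest mass of \(S_3\) is \(4/(9r)\).
As \(\alpha\to\infty\), the quantity \(N_\alpha\) tends to the reciprocal of the
largest mass, so
\begin{equation}
N_\alpha(S_3)\to\frac{9r}4,\qquad
N_\alpha(B_3)+(r-1)N_\alpha(B_2)\to 2r+\frac23 .
\end{equation}
The first limit is the larger one when \(r\geqslant3\).
Hence \eqref{eq:goal} fails for all sufficiently large \(\alpha\).
\hfill\(\triangle\)
\end{example}

\end{document}
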